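\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}

\title{Haar-mixture kernel and exchangeable pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{KS} that, under a sufficiency condition, the Haar-mixture kernel projects to a symmetric random walk on a group and is therefore unbiased. Their non-reversible guided Metropolis kernel rests on this theorem. The main idea is to identify the step of the walk with the ratio of an exchangeable pair, as \citet{K17} did for a Gaussian kernel. In general, the identification consists of evaluating one Haar integral in two ways, and symmetry follows by swapping the pair. No transition density is needed, so the proof also removes the absolute continuity assumption from the original statement.
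\end{abstract}

\section{Introduction}

\subsection{Unbiased proposal kernel}

Non-reversible Markov chain Monte Carlo methods try to keep a chain from retracing its steps. The guided walk of \citet{Gustafson} does this on the real line: it proposes moves in one direction until a rejection occurs, and then turns round. \citet{KS} carried the method over to a general state space $E$ by reading the direction from a statistic $\Delta:E\to G$, where $G$ is a totally ordered group. Their method needs a reversible proposal kernel which, from every state, is as likely to increase $\Delta$ as to decrease it. Such a kernel is called $\Delta$-unbiased.

Their main theorem, Proposition 3.8 of \citet{KS}, supplies these kernels.\footnote{Statement numbers and comparisons of proofs refer to the arXiv versions of the cited papers.} Start from a kernel $Q$ which is reversible with respect to a probability measure $\mu$, and average it over $G$ to obtain the Haar-mixture kernel $Q_*$. Let $X\sim\mu$ and $Y\mid X\sim Q(X,\cdot)$. If $\Delta$ is sufficient and $(\Delta X,\Delta Y)$ has a joint density with respect to the Haar measure, then $\Delta$ performs a symmetric random walk under $Q_*$. In particular, $Q_*$ is $\Delta$-unbiased.

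The original proof works with the joint density throughout. It shows that the density is symmetric almost everywhere and rewrites the projected kernel in terms of it. It then integrates out one variable to get a density for the step, checks that this second density is invariant under inversion, and finally returns to measures.

In this paper we show directly that the step has the law of
\begin{equation}\label{eq:ratio}
(\Delta X)^{-1}\Delta Y .
\end{equation}
Reversibility allows us to swap $X$ and $Y$, and the swap turns \eqref{eq:ratio} into its inverse. Neither density appears, and neither needs to exist. The only tools are the invariance of the Haar measure and Tonelli's theorem.

\subsection{Literature review}

The closest earlier argument is Proposition 2.1 of \citet{K17}, which treats the mixed preconditioned Crank--Nicolson kernel on $\mathbb{R}^d$. The idea of deducing symmetry from an exchangeable pair is already there. The pair is found through an explicit Gaussian representation of the proposal, which is not available for a general $Q$. A matrix analogue was proved by density calculations in Proposition 3.2 of \citet{BK}. For the general theorem, we know of no earlier proof other than that of \citet{KS}.

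Our replacement for the Gaussian representation is an instance of a classical principle: under the right Haar prior, the posterior law of a pivot equals its sampling law \citep{Fraser,Stein,HB}. Here the pivot is $g\Delta x$, where $g$ is the mixing variable. In the Monte Carlo literature, the corresponding move from $x$ to $gx$ is the group move of \citet{LW} and \citet{LS}; see also \citet{HM}. We do not invoke any of these results. Our contribution is to observe that this principle, proved in the form needed, reduces the general theorem to the swap.

The passage from a reversible kernel to a guided one is a case of lifting \citep{DHN,TCV}. Its effect on the asymptotic variance was analysed by \citet{AL}, whose result is quoted in \citet{KS} and is not revisited here.

\subsection{Construction of the paper}

Section \ref{sec:haar} recalls the Haar-mixture kernel. Section \ref{sec:main} contains the theorem and its proof, followed by two examples. For completeness, Section \ref{sec:guided} deduces that the guided kernel is well defined and has the intended invariant distribution. Section \ref{sec:discussion} records where each assumption is used.

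\subsection{Some group related concepts}

Let $G$ be a unimodular locally compact Hausdorff group with identity $e$, equipped with its Borel $\sigma$-algebra and a $\sigma$-finite Haar measure $\nu$. On a unimodular group, $\nu(Ha)=\nu(H)=\nu(H^{-1})$ for all Borel sets $H$ and all $a\in G$ \citep[Chapter XI]{Halmos}. In integral form,
\begin{equation}\label{eq:haar}
\int_G f(ga)\,\nu(\dif g)=\int_G f\,\dif\nu=\int_G f(g^{-1}a)\,\nu(\dif g)
\end{equation}
for measurable $f\ge 0$.

We assume that $G$ is an \textit{ordered group}, meaning that it has a total order $\le$ preserved by multiplication, and that $G_+=\{g:e\le g\}$ is a Borel set. Then
\begin{equation}\label{eq:order}
\{b: a\le b\}=aG_+,\qquad \{b: b\le a\}=aG_+^{-1}.
\end{equation}

The state space $(E,\mathcal{E})$ carries a jointly measurable left action $(g,x)\mapsto gx$ of $G$. A \textit{$G$-statistic} is a measurable map $\Delta:E\to G$ such that $\Delta(gx)=g\Delta x$. We fix such a map.\footnote{The map $(a,b)\mapsto a^{-1}b$ is then measurable for the product $\sigma$-algebra, even if $G$ is not second countable. Indeed, $a^{-1}b=\Delta(a^{-1}(bx_0))$, where $x_0=(\Delta x)^{-1}x$ for any fixed $x\in E$. This gives the measurability of \eqref{eq:ratio} and of the functions $f$ and $s$ below.}

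\section{Haar-mixture kernel}\label{sec:haar}

\subsection{Reversibility and exchangeable pair}

Let $\mu$ be a probability measure and $Q$ a Markov kernel on $E$. Throughout, $(X,Y)$ denotes a pair with law $\mu(\dif x)Q(x,\dif y)$. We assume that $Q$ is \textit{$\mu$-reversible}, that is,
\[
\int_A\mu(\dif x)Q(x,B)=\int_B\mu(\dif x)Q(x,A)\qquad(A,B\in\mathcal{E}).
\]
This says that the pair is exchangeable: $(X,Y)$ and $(Y,X)$ have the same law.

\subsection{Mixing over the group}

Define
\begin{equation}\label{eq:mustar}
\mu_*(A)=\int_G\mu(gA)\,\nu(\dif g)=\int_E\int_G 1_A(g^{-1}z)\,\nu(\dif g)\,\mu(\dif z),
\end{equation}
where the second equality is Tonelli's theorem. The right invariance of $\nu$ gives $\mu_*(aA)=\mu_*(A)$ for $a\in G$. As in \citet{KS}, the construction requires that $\mu_*$ be $\sigma$-finite and that $\mu(\dif x)=h(x)\mu_*(\dif x)$ for some measurable $h\ge0$.

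\begin{definition}[Haar-mixture kernel]
The Haar-mixture kernel of $Q$ is
\begin{equation}\label{eq:qstar}
Q_*(x,A)=\int_G h(gx)\,Q(gx,gA)\,\nu(\dif g).
\end{equation}
\end{definition}

In words, draw $g$ from $K(x,\dif g)=h(gx)\nu(\dif g)$, take one step of $Q$ from $gx$, and apply $g^{-1}$ to the result. By the invariance of $\mu_*$, the function $x\mapsto h(gx)$ is a density of $\mu_g(A)=\mu(gA)$ with respect to $\mu_*$. Thus \eqref{eq:qstar} is Definition 2.5 of \citet{KS}.

\section{Sufficiency and the random-walk property}\label{sec:main}

\subsection{Three properties}

The following notions are those of \citet{KS}. Below, $H$ ranges over the Borel sets of $G$.

\begin{definition}[$\Delta$-unbiasedness]
A Markov kernel $R$ on $E$ is $\Delta$-unbiased if
\[
R(x,\{y:\Delta x\le\Delta y\})=R(x,\{y:\Delta y\le\Delta x\})\qquad(x\in E).
\]
\end{definition}

\begin{definition}[$(\Delta,\Gamma)$-random-walk]
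Let $\Gamma$ be a probability measure on $G$. A Markov kernel $R$ has the $(\Delta,\Gamma)$-random-walk property if, for all $x$ and $H$,
\[
R(x,\{y:\Delta y\in(\Delta x)H\})=\Gamma(H)=\Gamma(H^{-1}).
\]
\end{definition}

\begin{definition}[Sufficiency]
The $G$-statistic $\Delta$ is sufficient if there are a Markov kernel $\widehat Q$ and a measurable function $h_1\ge 0$ on $G$ such that, for all $x$ and $H$,
\begin{equation}\label{eq:suff}
Q(x,\{y:\Delta y\in H\})=\widehat Q(\Delta x,H),\qquad h(x)=h_1(\Delta x).
\end{equation}
\end{definition}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Suppose that $\Delta$ is sufficient for the $\mu$-reversible kernel $Q$, and let $\Gamma$ be the law of $(\Delta X)^{-1}\Delta Y$. Then $Q_*$ is a Markov kernel with the $(\Delta,\Gamma)$-random-walk property, and it is $\Delta$-unbiased.
\end{theorem}

\begin{proof}
Fix $x$ and $H$, and put $f(a)=h_1(a)\widehat Q(a,aH)$. An element $g$ maps the set $\{y:\Delta y\in(\Delta x)H\}$ onto $\{y:\Delta y\in(g\Delta x)H\}$. Hence \eqref{eq:qstar} and \eqref{eq:suff} give
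\begin{equation}\label{eq:first}
Q_*(x,\{y:\Delta y\in(\Delta x)H\})=\int_G f(g\Delta x)\,\nu(\dif g).
\end{equation}
Conditioning on $X$, whose law is $h_1(\Delta z)\mu_*(\dif z)$, and then using \eqref{eq:mustar}, we get
\begin{equation}\label{eq:second}
\Gamma(H)=\int_E f(\Delta z)\,\mu_*(\dif z)=\int_E\int_G f(g^{-1}\Delta z)\,\nu(\dif g)\,\mu(\dif z).
\end{equation}
By \eqref{eq:haar}, both right-hand sides equal $\int_G f\,\dif\nu$. Swapping $X$ and $Y$ preserves their joint law and inverts $(\Delta X)^{-1}\Delta Y$, so $\Gamma(H)=\Gamma(H^{-1})$. This proves the random-walk property. The choice $H=G$ gives $Q_*(x,E)=1$, and the choices $H=G_+$ and $H=G_+^{-1}$ give unbiasedness by \eqref{eq:order}.
\end{proof}

Proposition 3.8 of \citet{KS} asserts the existence of such a $\Gamma$ under the further assumption that the law of $(\Delta X,\Delta Y)$ is absolutely continuous with respect to $\nu\otimes\nu$. It is therefore contained in Theorem \ref{thm:main}. The next remark checks that our conventions cost no generality.

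\begin{remark}[Conventions]
(i) The original statement takes the image of $\mu(\dif x)Q(x,\dif y)$ on $G\times G$ to be a probability measure, which is our condition $\mu(E)=1$. The $\sigma$-finiteness of $\nu$ is tacit there. Our proof uses it only to derive $\int f(\Delta z)\mu_*(\dif z)=\int f\,\dif\nu$, an identity which is a standing normalisation in that paper.

(ii) The original proof, like ours, uses the version $h_1\circ\Delta$ of $h$ and applies \eqref{eq:suff} at every point. Suppose instead that \eqref{eq:suff} is known only outside a $\mu_*$-null set $N$. Then \eqref{eq:second} is unaffected, and \eqref{eq:first} holds for all $H$ whenever $\nu(\{g:gx\in N\})=0$. This covers $\mu_*$-almost every $x$, because
\[
\int_E\nu(\{g:gx\in N\})\,\mu_*(\dif x)=\int_G\mu_*(g^{-1}N)\,\nu(\dif g)=0 .
\]
Under that reading an exceptional set is in general unavoidable, since $Q$ can be redefined on a null orbit.
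\end{remark}

\subsection{Examples}

The theorem gives the step distribution without any integration over $g$. Write $\mathbb{R}_+=(0,\infty)$.

\begin{example}[Autoregressive mixture kernel]
Let $G=(\mathbb{R}_+,\times)$ act on $E=\mathbb{R}^d\setminus\{0\}$ by $(g,x)\mapsto g^{1/2}x$, and let $\Delta x=\|x\|^2$. Take the normal distributions $\mu=\mathcal{N}_d(0,I_d)$ and $Q(x,\cdot)=\mathcal{N}_d((1-\rho)^{1/2}x,\rho I_d)$, where $\rho\in(0,1]$. Then $\mu_*(\dif x)\propto\|x\|^{-d}\dif x$ and $h_1(a)\propto a^{d/2}\exp(-a/2)$, and $\widehat Q$ exists by rotation invariance. Hence $\Gamma$ is the law of
\[
\|(1-\rho)^{1/2}X+\rho^{1/2}W\|^2\big/\|X\|^2,
\]
where $X$ and $W$ are independent standard normal vectors. Up to a logarithm and the parametrisation, this is the formula of \citet{K17}.
\end{example}

\begin{example}[Random-scan Gamma mixture kernel]
Let $E=G=\mathbb{R}_+^d$, $d\ge2$, with coordinatewise multiplication and the lexicographic order, and let $\Delta x=x$. Let $\mu$ be the $d$-fold product of a Gamma distribution, and let $Q$ redraw one uniformly chosen coordinate from that distribution. Here $\mu_*=\nu$ and $\Delta$ is sufficient. The vectors $X$ and $Y$ share $d-1$ coordinates, so their joint law is singular with respect to $\nu\otimes\nu$, and the original statement does not apply. Theorem \ref{thm:main} shows that $Q_*$ multiplies a uniformly chosen coordinate by the ratio of two independent copies of the Gamma variable, and that it is $\Delta$-unbiased.
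\end{example}

\section{Guided Metropolis kernel}\label{sec:guided}

We now recover the $\Delta$-guided Metropolis--Haar kernel of \citet{KS}. The argument is the usual one for lifted chains and is not new.

Let $\Pi(\dif x)=\pi(x)\mu_*(\dif x)$ be a probability measure. Set $\alpha(x,y)=\min\{1,\pi(y)/\pi(x)\}$, with $\alpha(x,y)=1$ if $\pi(x)=0$. Let $s(x,y)$ be $1$, $0$ or $-1$ according as $\Delta y$ is greater than, equal to or less than $\Delta x$. For a direction $i\in\{-1,1\}$, put
\[
Q_i(x,\dif y)=\{1+i\,s(x,y)\}\,Q_*(x,\dif y).
\]

\begin{definition}[$\Delta$-guided Metropolis--Haar kernel]
From the state $(x,i)$, the kernel $P_G$ draws $y\sim Q_i(x,\cdot)$. It moves to $(y,i)$ with probability $\alpha(x,y)$, and to $(x,-i)$ otherwise.
\end{definition}

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, $P_G$ is a Markov kernel on $E\times\{-1,1\}$ with invariant distribution $\Pi_G=\Pi\otimes(\delta_{-1}+\delta_1)/2$.
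\end{corollary}

\begin{proof}
Unbiasedness means that $\int s(x,y)Q_*(x,\dif y)=0$, so each $Q_i$ is a Markov kernel, and so is $P_G$. By \eqref{eq:qstar} and the invariance of $\mu_*$,
\[
\int_A\mu_*(\dif x)Q_*(x,B)=\int_G\mathbb{P}(X\in gA,\ Y\in gB)\,\nu(\dif g),
\]
which is symmetric in $A$ and $B$. Therefore the finite measure
\[
M(\dif x,\dif y)=\Pi(\dif x)Q_*(x,\dif y)\alpha(x,y)=\min\{\pi(x),\pi(y)\}\,\mu_*(\dif x)Q_*(x,\dif y)
\]
is symmetric. The chain reaches $A\times\{i\}$ either by an acceptance in direction $i$ or by a rejection in direction $-i$. Thus
\[
2\,(\Pi_GP_G)(A\times\{i\})=\int_{E\times A}(1+is)\,\dif M+\Pi(A)-\int_{A\times E}(1-is)\,\dif M .
\]
The two integrals cancel, since $M$ is symmetric and $s(y,x)=-s(x,y)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Each assumption has one role in the proof of Theorem \ref{thm:main}. Sufficiency makes the integrand a function $f$ on the group. Right invariance of $\nu$ removes the starting point from \eqref{eq:first}, and unimodularity gives \eqref{eq:second} the same value. Reversibility enters only in the swap, and the order only in the last sentence.

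Consequently, the random-walk property holds on unordered unimodular groups as well, and the equality of \eqref{eq:first} and \eqref{eq:second} holds even when $Q$ is not reversible. That equality describes what Haar mixing does under sufficiency: it gives every starting point the distribution of increments that $Q$ has when started from $\mu$.

\end{document}
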